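\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\Large\bfseries Exact asymptotics of Bayesian free-knot spline smoothing for inhomogeneous Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior distribution of a Poisson intensity under the free-knot spline prior of Belitser, Serra and van Zanten. For $\alpha$-regular intensities they proved contraction at the rate $(\log^p n/n)^{\alpha/(2\alpha+1)}$, for every $p>1$ and with an unspecified constant. We determine the first-order behaviour of the same posterior. It concentrates on splines that asymptotically solve a deterministic best approximation problem, in which each knot costs $\frac{\alpha+1}{2\alpha+1}\log n$. It follows that the correct power of the logarithm is $p=1$. When the regularity reaches the order of the splines, we obtain in closed form the exact contraction constant, the distribution of the error over time and the limiting density of the knots. The results also hold for sufficiently finely aggregated counts. They are derived from a general posterior inequality in which the exponents of the numerator and the denominator match.
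\end{abstract}

\section{Introduction}

Events that arrive with a daily or weekly rhythm are commonly modelled by a Poisson process with a periodic intensity. Estimating the intensity is a smoothing problem, and splines with free knots suit it well, because knots can be concentrated where the curve is complicated. In a Bayesian treatment the number and the positions of the knots receive a prior and are then selected by the posterior, as in \citet{DGK}.

The frequentist analysis of such a procedure for Poisson processes began with \citet{BSZ}, who built on \citet{BS14}. They proved a general contraction theorem and applied it to a prior on splines of order $q$. Their Theorem 3 says that if $n$ periods are observed and the true intensity $\la_0$ has H\"older regularity $\alpha\le q$, then the posterior concentrates on an $L^2$-ball around $\la_0$ of radius
\begin{equation}\label{eq:old}
M\Big(\frac{\log^p n}{n}\Big)^{\alpha/(2\alpha+1)},
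\end{equation}
for any $p>1$ and large enough $M$. In their data example the knots gather where the intensity fluctuates, and they ask for theory on the local behaviour of the procedure.

Contraction rates for intensities have since been obtained for Gaussian priors \citep{KZ}, in Aalen models \citep{DRRS}, in pointwise loss \citep{GKR} and in Sobolev norms \citep{DFG}. In neighbouring models, \citet{SG} reach the power $p=1$ with random series priors, \citet{AGR} show that a logarithmic loss is intrinsic to certain sieve priors, and \citet{GZ} avoid it with block priors. Spatial adaptation is studied by \citet{RR} for priors on step functions, among others, and by \citet{PLJ} for splines on triangulations. All these results describe the posterior error up to a constant factor at best. To our knowledge neither the constant nor the asymptotic placement of the knots has been determined for a free-knot prior.

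In this paper we determine both, for the prior of \citet{BSZ} itself. For example, take cubic splines and an intensity with a bounded fourth derivative that stays strictly between the bounds used in the prior. Then the knots of a posterior draw $\la$ have asymptotic density $(n/\log n)^{1/9}\omega(t)$, and
\[
\|\la-\la_0\|_2^2=\Big(\frac5{36}\int\la_0\,\omega+o(1)\Big)\Big(\frac{\log n}{n}\Big)^{8/9},
\qquad
\omega=\Big(\frac{(\la_0^{(4)})^2}{168000\,\la_0}\Big)^{1/9}.
\]
This is a consequence of an oracle equality that holds for all $\alpha\le q$ and on all time intervals simultaneously.

Several ingredients have earlier sources. The oracle quantity is an index of resolvability in the sense of \citet{BC}. Tests based on the counts in a partition go back to \citet{Barron}, and our bound on the posterior denominator follows \citet{GGV}. The constant of best free-knot approximation is due to \citet{BaSm}, and \citet{AS} derived optimal densities of deterministic knots in regression. The main difficulty here is that the logarithm of the number of knot configurations is of the same order as the quantity we want to compute. A union bound over configurations therefore loses the constant, and one has to show that the knots gain nothing to first order by fitting the noise.

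Section \ref{sec:setting} describes the model and the prior. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:end}. The proofs are in the appendix.

\section{The smoothing procedure}\label{sec:setting}

\subsection{Observations and statistical model}

We use the period as the unit of time. Superposing $n$ periods gives a sufficient statistic $N$, which is a Poisson process on $[0,1]$ with intensity $n\la$. We observe either $N$ itself, or only its counts in $m=m_n$ bins of equal length. The first case is denoted by $m=\infty$, and $X^n$ stands for the data in either case.

Let $\bar f$ be the function obtained by averaging $f$ over each bin, with $\bar f=f$ if $m=\infty$. The likelihood of the aggregated counts at $\la$ is proportional to the likelihood of $N$ at $\bar\la$, and the counts have the same law under $\la_0$ and $\bar\la_0$. So aggregated data can be treated as full data from the model $\la\mapsto\bar\la$. The semimetric used for such data by \citet{BSZ} is
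\[
\rho(\la,\la_0)=\big\|\sqrt{\bar\la}-\sqrt{\bar\la_0}\big\|_2 .
\]

\subsection{The spline prior}\label{sec:prior}

Fix an order $q\ge2$, a mean $\mu>q$ and bounds $0\le M_1<M_2<\infty$. The prior $\Pi$ of \citet{BSZ} is defined as follows.
\begin{enumerate}
\item The dimension $J$ is such that $J-q$ is Poisson with mean $\mu-q$.
\item Given $J=j$, the $j-q$ inner knots are sampled uniformly without replacement from the grid $\{i/j^2:0<i<j^2\}$.
\item Given $J$ and the knots, $\la=\sum_{i\le J}\theta_iB_i$. Here the $B_i$ are the B-splines of order $q$ for these knots, with $q$-fold knots at $0$ and $1$, and the $\theta_i$ are independent and uniform on $[M_1,M_2]$.
\end{enumerate}
We write $J(I)$ for the number of inner knots of $\la$ in an interval $I$.

\section{Theoretical results}\label{sec:theory}

\subsection{A posterior inequality for general priors}

General contraction theorems compare a prior mass exponent with a testing exponent, and the two differ by a constant factor. To find exact constants we need a version in which they agree.

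Let $\chi(u)=u-1-\log u$ on $[1/e,e]$, and extend $\chi$ to $[0,\infty)$ by its tangent lines at $1/e$ and $e$. Then $\chi$ is convex, and $\chi(u)$ lies between two constant multiples of $(\sqrt u-1)^2$. Put
\[
K(\la,\la_0)=\int_0^1\la_0\,\chi(\la/\la_0).
\]
If $1/e\le\la/\la_0\le e$, this is the Kullback--Leibler divergence for one period. For a finite partition $P$ of $[0,1]$ into intervals, let $f_P$ be the function obtained by averaging $f$ over each cell.

In the next theorem the prior may live on any parameter space that measurably indexes nonnegative integrable intensities, and $A$ and $B$ are sets of parameters.

\begin{theorem}[Posterior inequality with matching exponents]\label{thm:gen}
Let $\la_0$ be positive and integrable, and let $\Pi$ be any prior. Suppose that $\Pi(B)>0$, and that $1/e\le\la/\la_0\le e$ and $nK(\la,\la_0)\le r$ on $B$, where $r>0$. Let $\cP$ be a finite family of partitions with at most $d$ cells each. Then for all measurable $A$, all $x>0$ and all $\eta\in(0,1)$,
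\[
\EE_{\la_0}\Pi(A\mid N)\le\frac1x+|\cP|\,3^de^{-x/2}
+e^{5x/\eta}\,
\frac{\int_A\exp\{-(1-\eta)\,n\max_{P\in\cP}K(\la_P,\la_{0,P})\}\,d\Pi}{e^{-(1+\eta)r}\,\Pi(B)}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:gen}. If $d+\log|\cP|$ is of smaller order than the exponents in the last fraction, then $x$ can be chosen to make the other terms negligible, and $\eta$ can be taken arbitrarily small. There is no entropy condition on the support of the prior. Features of $\la$ that the partitions do not resolve are charged only through their prior probability.

\subsection{Exact asymptotics for the spline prior}

From now on $\Pi$ is the prior of Section \ref{sec:prior}. Let $\alpha\in(0,q]$ and let $C^\alpha$ be the H\"older space on $[0,1]$. For integer $\alpha$ it consists of the functions whose derivative of order $\alpha-1$ is Lipschitz. Define
\[
\HH=\{\la_0:\ \|\la_0\|_{C^\alpha}\le L,\quad M_1+1/L\le\la_0\le M_2-1/L\},
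\]
with $L$ so large that the constant $(M_1+M_2)/2$ satisfies these inequalities strictly. Every $\la_0\in C^\alpha$ with $M_1<\la_0<M_2$ belongs to such a class. Set
\[
\nu_n=\Big(\frac n{\log n}\Big)^{1/(2\alpha+1)},\qquad
\eps_n=\nu_n^{-\alpha},\qquad
\kappa=\frac{\alpha+1}{2\alpha+1}.
\]
For an interval $I\subset[0,1]$ consider the deterministic problem
\begin{equation}\label{eq:Phi}
\Phi_n(I)=\inf_s\Big\{\frac n2\int_I\frac{(s-\la_0)^2}{\la_0}+\kappa\,k(s)\log n\Big\}.
\end{equation}
The infimum is over all splines $s$ of order $q$ on $I$, with unrestricted knots and coefficients, and $k(s)$ counts the inner knots with multiplicity. A knot of multiplicity $q$ allows a jump. On $\HH$ we have $\Phi_n([0,1])=O(n\eps_n^2)$.

\begin{theorem}[Oracle equality for the spline prior]\label{thm:main}
Let $\alpha\in(0,q]$, and suppose that $m=\infty$ or $m/\nu_n\to\infty$. Then for every $\gamma>0$, uniformly in $\la_0\in\HH$,
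\[
\EE_{\la_0}\Pi\Big(\sup_I\Big|\frac n2\int_I\frac{(\bar\la-\bar\la_0)^2}{\la_0}+\kappa J(I)\log n-\Phi_n(I)\Big|>\gamma n\eps_n^2\ \Big|\ X^n\Big)\to0,
\]
where the supremum is over all intervals $I\subset[0,1]$.
\end{theorem}

The proof is given in Appendix \ref{app:main}. For full observations the theorem implies that a posterior draw is an asymptotically best approximation of $\la_0$. No spline with the same number of knots, even one chosen with knowledge of $\la_0$, reduces $\int(\la-\la_0)^2/\la_0$ by more than $o(\eps_n^2)$. The price $\kappa\log n$ of a knot is asymptotically the sum of $\log\nu_n$, charged by the Poisson prior, and $\log(1/\eps_n)$, charged for one more coefficient.

\begin{corollary}[The power of the logarithm]\label{cor:log}
Under the assumptions of Theorem \ref{thm:main} there is an $M$ such that
\[
\sup_{\la_0\in\HH}\EE_{\la_0}\Pi\big(\|\bar\la-\bar\la_0\|_2+\rho(\la,\la_0)\ge M\eps_n\mid X^n\big)\to0 .
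\]
For $m=\infty$ there are $c>0$ and $\la_{0,n}\in\HH$ with $\EE_{\la_{0,n}}\Pi(\|\la-\la_{0,n}\|_2\le c\eps_n\mid X^n)\to0$.
\end{corollary}

So \eqref{eq:old} holds uniformly on $\HH$ with $p=1$, and with no smaller $p$.

For $\alpha=q$ the problem \eqref{eq:Phi} can be solved asymptotically. Let $b_q=|\mathsf B_{2q}|/(2q)!$, where $\mathsf B_{2q}$ is the Bernoulli number. Thus $b_2=1/720$ and $b_4=1/1209600$.

\begin{theorem}[Exact constant and limiting knot density]\label{thm:smooth}
Let $\alpha=q$, let $\la_0\in C^q$ satisfy $M_1<\la_0<M_2$, and suppose that $m=\infty$ or $m/\nu_n\to\infty$. Define, almost everywhere,
\[
\omega(t)=\Big(\frac{q(2q+1)\,b_q}{q+1}\cdot\frac{\la_0^{(q)}(t)^2}{\la_0(t)}\Big)^{1/(2q+1)}.
\]
Then for every $\gamma>0$, the expected posterior probability that any of the following quantities exceeds $\gamma$ tends to zero:
\begin{gather}
\sup_t\Big|\frac{J([0,t])}{\nu_n}-\int_0^t\omega\Big|,\label{eq:knots}\\
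\sup_t\Big|\frac1{\eps_n^2}\int_0^t(\bar\la-\bar\la_0)^2-\frac{q+1}{q(2q+1)}\int_0^t\la_0\,\omega\Big|,\label{eq:L2}\\
\Big|\frac{\rho^2(\la,\la_0)}{\eps_n^2}-\frac{q+1}{4q(2q+1)}\int_0^1\omega\Big|.\label{eq:rho}
\end{gather}
\end{theorem}

The proof is given in Appendix \ref{app:smooth}. For full observations, \eqref{eq:L2} shows that the posterior mass of the ball $\{\|\la-\la_0\|_2\le M\eps_n\}$ tends to one if
\[
M^2>\frac{q+1}{q(2q+1)}\int_0^1\la_0\,\omega,
\]
and to zero under the reverse strict inequality. The limits do not involve $\mu$, $M_1$ or $M_2$.

Statement \eqref{eq:knots} identifies the limit of knot histograms such as those shown by \citet{BSZ}. If $\la_0$ is not a polynomial of degree less than $q$, then \eqref{eq:knots} and \eqref{eq:rho} also give
\[
\rho^2(\la,\la_0)=(1+o(1))\,\frac{q+1}{4q(2q+1)}\,\frac{J\log n}{n}.
\]
Hence the distance from a posterior draw to the unknown truth can be read off from its number of knots.

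Finally, Theorem \ref{thm:gen} yields a bound for coarse bins. For fixed $m$, the case treated by \citet{BSZ}, it replaces \eqref{eq:old} by a nearly parametric rate.

\begin{theorem}[Coarsely aggregated counts]\label{thm:coarse}
There is an $M$ such that for every sequence $1\le m\le n$,
\[
\sup_{\la_0\in\HH}\EE_{\la_0}\Pi\Big(\rho(\la,\la_0)\ge M\sqrt{m\log n/n}\ \Big|\ X^n\Big)\to0 .
\]
\end{theorem}

The proof is given in Appendix \ref{app:coarse}.

\section{Concluding remarks}\label{sec:end}

To first order, the error of the free-knot posterior is an approximation error. The posterior places its knots in an asymptotically optimal way, but the prior allows it too few of them. The logarithmic loss relative to the minimax rate is thus a property of this prior, which no better proof can remove.

Our results have some limits. We require $\la_0$ to stay strictly between $M_1$ and $M_2$, whereas \citet{BSZ} allow equality. The terms we neglect are smaller than the main terms by logarithmic factors only, so the formulas may be rough for moderate $n$. For $\alpha<q$ we have not solved \eqref{eq:Phi} in closed form.

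It would be interesting to find the constant when $m$ is of the same order as $\nu_n$, where the spline can begin to interpolate the bin averages. Another open case is that of intensities with singularities, for which the spacing of the knot grid should start to matter.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:gen}

If $g$ is $\log u$ truncated to $[-1,1]$, then
\begin{equation}\label{eq:chi}
\chi(u)=u(1-e^{-g})-g\ \ge\ e^g-1-g\ \ge\ g^2/3 .
\end{equation}
Let $\ell(\la)$ be the likelihood ratio of $\la$ to $\la_0$, and put $Z(g)=\int g\,dN-n\int g\la_0$.

On $B$ we have $\log\ell(\la)=Z(\log(\la/\la_0))-nK(\la,\la_0)$. Let $g_B$ be the prior average of $\log(\la/\la_0)$ over $B$. Jensen's inequality gives $\int_B\ell\,d\Pi\ge\Pi(B)e^{Z(g_B)-r}$. The variable $Z(g_B)$ is centred, with variance at most $3r$ by \eqref{eq:chi}. Since $(\eta r+x/\eta)^2\ge4rx$, Chebyshev's inequality shows that
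\begin{equation}\label{eq:den}
\int\ell\,d\Pi\ge\Pi(B)\,e^{-(1+\eta)r-x/\eta}
\end{equation}
outside an event of probability at most $1/x$.

For a cell $c$ put $\mu_c=n\int_c\la_0$ and $z_c=\sqrt{N(c)}-\sqrt{\mu_c}$. The Chernoff bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ give $\PP_{\la_0}(z_c^2>y)\le2e^{-y}$. Hence $\EE_{\la_0}e^{z_c^2/2}\le3$. By independence of the counts, the event
\[
\Omega=\Big\{\sum_{c\in P}z_c^2\le x\text{ for all }P\in\cP\Big\}
\]
satisfies $\PP_{\la_0}(\Omega^c)\le|\cP|3^de^{-x/2}$.

Fix $\la$ and $P\in\cP$, and write $K_P=K(\la_P,\la_{0,P})$. Let $g$ be $\log(\la_P/\la_{0,P})$ truncated to $[-1,1]$, with value $g_c$ on $c$. On $\Omega$, the Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
Z(g)=\sum_cg_c\big(2\sqrt{\mu_c}\,z_c+z_c^2\big)\le2\sqrt{3nK_Px}+x\le\eta nK_P+4x/\eta .
\]
By the Laplace functional of the Poisson process and the identity in \eqref{eq:chi},
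\[
\EE_\la e^{-Z(g)}=\exp\Big\{-n\int\big(\la(1-e^{-g})-\la_0g\big)\Big\}=e^{-nK_P}.
\]
Therefore $\EE_{\la_0}[1_\Omega\,\ell(\la)]\le\PP_\la(\Omega)\le e^{4x/\eta-(1-\eta)nK_P}$. Choose the best $P$ for each $\la$, integrate over $A$, and divide by the bound in \eqref{eq:den}. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:log}}\label{app:main}

Write $\nu=\nu_n$, $\eps=\eps_n$, $F=n\eps^2=\nu\log n$ and $\Phi_n=\Phi_n([0,1])$. Note that $(\alpha+1)\log\nu\sim\kappa\log n$. Put $h=\la-\la_0$ and $Q_S(\la)=\frac12\int_Sh^2/\la_0$, and let $\|\cdot\|_S$ be the norm of $L^2(S)$. We omit $S$ when $S=[0,1]$. All estimates are uniform in $\la_0\in\HH$ and in the splines under consideration.

We use the following standard facts; see \citet{deBoor} and \citet{Schumaker} for those on splines.
\begin{itemize}
\item[(a)] On any interval $I$, the function $\la_0$ is within $O(|I|^\alpha)$ of a Taylor polynomial of degree less than $q$. So if $\la$ is a polynomial of degree less than $q$ on $I$, and $c\subset I$ is an interval, equivalence of norms on polynomials gives
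\[
\sup_I|h|\lesssim|I|^{-1/2}\|h\|_I+|I|^\alpha,\qquad
\osc_ch\lesssim|c|\,|I|^{-3/2}\|h\|_I+|I|^\alpha .
\]
\item[(b)] B-splines are nonnegative and sum to one. If $s=\sum\theta_iB_i$ and $I$ is a knot interval occupying at least a fraction $1/(q+1)$ of the support of $B_i$, then $|\theta_i|\lesssim|I|^{-1/2}\|s\|_I$. This follows from the de Boor--Fix formula, and it always applies to the longest knot interval in the support.
\item[(c)] B-splines depend continuously in $L^2$ on their knots, also when knots coalesce.
\item[(d)] For knots of mesh width $w$ there is a spline within $O(w^\alpha)$ of $\la_0$ in the uniform norm.
\end{itemize}

For fixed $\tau>0$, define $\Phi_n(I,\tau)$ by \eqref{eq:Phi} with $\tau$ in place of $\kappa$. Suppose $I$ is divided into intervals $I_1,\dots,I_l$. Restricting splines, or joining them by $q$-fold knots, gives
\begin{equation}\label{eq:add}
0\le\Phi_n(I,\tau)-\sum_i\Phi_n(I_i,\tau)\le\tau ql\log n,
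\qquad \Phi_n(I,\tau)\lesssim(\nu|I|+1)\log n .
\end{equation}
The last bound uses Taylor polynomials on pieces of length at most $1/\nu$.

For fixed $R\ge1$, a system of \emph{windows} is a partition of $[0,1]$ into $\lceil\nu/R\rceil$ intervals of length $(1+o(1))R/\nu$. Constants in $O(\cdot)$ do not depend on $R$ unless this is indicated. For a window $W=[t,t+w]$ and a polynomial $p$ of degree less than $q$ with $\sup_W|\la_0-p|\lesssim w^\alpha$, put
\[
\varphi_W(y)=\eps^{-1}(\la_0-p)(t+wy),\quad y\in[0,1],\qquad a_W=\frac R{2\la_0(t)}.
\]
The $\varphi_W$ are bounded in $C^\alpha$, so they lie in a compact set $\mathcal K_R\subset C[0,1]$. Define
\[
\psi_\tau(\varphi,a)=\inf_\sigma\{a\|\sigma-\varphi\|^2+\tau k(\sigma)\},
\]
the infimum being over splines on $[0,1]$. This function is continuous on $L^2\times(0,\infty)$, and a change of variables gives
\begin{equation}\label{eq:scale}
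\Phi_n(W,\tau)=\big(\psi_\tau(\varphi_W,a_W)+o(1)\big)\log n .
\end{equation}

The first lemma supplies the set $B$ for Theorem \ref{thm:gen}.

\begin{lemma}\label{lem:mass}
For $\eta\in(0,1)$ and large $n$ there are a set $B$ and a number $0<r\lesssim F$ such that $1/e\le\la/\la_0\le e$ and $nK(\bar\la,\bar\la_0)\le r$ on $B$, and
$r-\log\Pi(B)\le\Phi_n+\eta F$.
\end{lemma}

\begin{proof}
Let $s^*$ attain $\Phi_n$ to within $1$, and let $k^*\lesssim\nu$ be its number of knots. Fix $R$ and put $j=k^*+q+(2q+1)\lceil\nu/R\rceil$. Choose windows with endpoints on the grid of spacing $j^{-2}$. Let $s_0$ be the spline from (d) with knots at these endpoints, and define $\varphi_W$ using $p=s_0|_W$.

Let $d_k(\varphi)$ be the $L^2$-distance from $\varphi$ to the splines with at most $k$ inner knots. We claim that there is a finite set $\Sigma$ of compactly supported splines on the line, with simple knots in $(0,1)$, that has the following property. For every $\varphi\in\mathcal K_R$ and $k\ge0$, some $\sigma\in\Sigma$ with at most $k+2q$ knots satisfies $\|\sigma-\varphi\|\le d_k(\varphi)+1/R$. Indeed, $\mathcal K_R$ is compact and $d_k\to0$ uniformly on it, so only finitely many pairs $(\varphi,k)$ need be considered. For each pair, extend a nearly best approximation by zero, which adds $q$ knots at each end. Then use (c) to move the knots apart and inwards.

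By (c) there is a $\vartheta>0$, depending on $R$, such that moving each knot of any $\sigma\in\Sigma$ by at most $\vartheta$, with the B-spline coefficients fixed, changes $\sigma$ by at most $1/R$ in $L^2$. We take $\vartheta$ so small that the $\vartheta$-neighbourhoods of the knots of $\sigma$ are disjoint and lie in $(0,1)$.

For each window $W$ choose $\sigma_W\in\Sigma$ for the function $\varphi_W$ and the number of knots of $s^*$ inside $W$. Transported to the windows, the $\vartheta$-neighbourhoods of all their knots form $v\lesssim\nu$ disjoint sets, each with at least $c_R\nu$ grid points. Given $J=j$, consider the event that the knots include the $u\le\nu/R$ inner window endpoints and a point from each of these sets. We have $u+v\le j-q$. Drawing the knots one at a time, we see that the event has probability at least
\[
j^{-2u}\,v!\,(c_R\nu/j^2)^v\ge\exp\{-O(F/R)-O_R(\nu)\}.
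\]

On this event the spline space contains a function $s^\circ$ obtained by adding to $s_0$, on each $W$, a perturbed and transported copy of $\eps\sigma_W$. It satisfies $\|s^\circ-\la_0\|_\infty=O_R(\eps)$ and
\[
\|s^\circ-\la_0\|_W\le\|s^*-\la_0\|_W+2\eps|W|^{1/2}/R .
\]
Apply (b) to $s^\circ-\la_0(t)$, with $t$ in the support of $B_i$. This shows that the $i$th coefficient of $s^\circ$ is $\la_0(t)+o(1)$, and hence stays away from $M_1$ and $M_2$.

Let $B$ be the event that $J=j$, the knots are as above, and all coefficients are within $\eps/R$ of those of $s^\circ$. Since $\log\Pi(J=j)=-j\log j+O(j)$,
\[
-\log\Pi(B)\le j\log\nu+j\log(1/\eps)+O(F/R)+O_R(\nu)=\kappa k^*\log n+O(F/R)+o(F).
\]
On $B$ we have $\|h\|_\infty=o(1)$. By convexity of $\chi$,
\[
nK(\bar\la,\bar\la_0)\le nK(\la,\la_0)=(1+o(1))\,nQ(\la)\le nQ(s^*)+O(F/R)+o(F).
\]
It remains to take $R$ large.
\end{proof}

Choose $\delta=\delta_n\to0$ with $\delta^{-4}\le\min(\log\log n,\,m/\nu)$. Let $P_0$ be a partition into intervals of length between $\delta^4/\nu$ and $4\delta^4/\nu$, which are unions of bins if $m<\infty$. It has $o(F)$ cells.

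We shall apply Theorem \ref{thm:gen} to the model $\la\mapsto\bar\la$, always with $B$ from Lemma \ref{lem:mass} and with families satisfying $d+\log|\cP|=o(F)$. We take $x=\{F(d+\log|\cP|)\}^{1/2}$. Then $x=o(F)$, and the first two terms of the bound tend to zero.

First take $\cP=\{P_0\}$ and $\eta=1/2$. We have $K(\la_{P_0},\la_{0,P_0})\gtrsim\|h_{P_0}\|^2$, and $-\log\Pi(J>C_0\nu)\gtrsim C_0F$ for $C_0\ge1$. So for a large constant $C_0$, now fixed, the set
\[
U=\{J\le C_0\nu,\ \|h_{P_0}\|\le C_0\eps\}
\]
has expected posterior probability tending to one.

Call a knot interval \emph{long} if its length is at least $\delta/\nu$, and \emph{short} otherwise. Call a B-spline \emph{hidden} if its support contains no long interval. We use the following notation.
\begin{itemize}
\item $J_0$ is the number of hidden B-splines, and $S$ is the union of their supports.
\item $G$ is the union of the long intervals.
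\item $E$ is the union of the cells of $P_0$ that lie within a long interval and on which $|h|\le\sqrt\eps$.
\item $V(I)$ is the number of inner knots in $I$ that are not the left endpoint of the support of a hidden B-spline. Thus $V(I)\le J(I)$ and $V([0,1])\le J-J_0$.
\end{itemize}

\begin{lemma}\label{lem:res}
For $\la\in U$ we have $\|h\|_G\lesssim\eps$ and $\|h-h_{P_0}\|_E=o(\eps)$. Moreover, there is a refinement $P(\la)$ of $P_0$, determined by the knot intervals in $S$, such that
\[
\|\bar h-h_{P(\la)}\|\le o(1)\,(\|\bar h\|+\eps).
\]
It has $o(F)$ cells, which are unions of bins if $m<\infty$.
\end{lemma}

\begin{proof}
Let $I$ be a knot interval with $|I|\ge\delta^2/\nu$, and let $I^\circ$ be the union of the cells of $P_0$ within $I$. For each cell $c$ meeting $I$, apply (a) on a subinterval of $I$ of length $\delta^2/\nu$ that contains $c\cap I$. Each point lies in $O(\delta^{-2})$ of these subintervals. Using the oscillation bound for the cells in $I^\circ$, and the supremum bound for the at most two others, we get
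\begin{equation}\label{eq:avg}
\|h-h_{P_0}\|_{I^\circ}^2+\|h\|_{I\setminus I^\circ}^2\lesssim\delta^2\|h\|_I^2+\delta^{4\alpha}\eps^2|I| .
\end{equation}
In particular $\|h\|_I^2\lesssim\|h_{P_0}\|_I^2+\eps^2|I|$. Let $Y\supset E$ be the union of the sets $I^\circ$. Summing over $I$ gives $\|h\|_G\lesssim\eps$ and $\|h-h_{P_0}\|_Y=o(\eps)$.

Next let $I$ be a knot interval with $|I|<\delta^2/\nu$ that is not contained in $S$. The maximal run of consecutive short intervals containing $I$ has at most $q-1$ members and does not reach $0$ or $1$, since otherwise $I\subset S$. Extend the run by $\delta/\nu$ into each of the two adjacent long intervals. Call the resulting interval $T$, and let $p$ be a Taylor polynomial of $\la_0$ on $T$. The restriction of $\la-p$ to $T$ is a spline with at most $q$ inner knots. Each of its at most $2q$ B-splines is therefore active on one of the two end intervals, and (b) gives
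\[
\sup_T|h|\lesssim(\nu/\delta)^{1/2}\|h\|_{T\cap G}+\delta^\alpha\eps .
\]
Each long interval is used at most $2q$ times. So the sum of $\|h\|_I^2$ over these $I$ is $O(\delta\|h\|_G^2+\delta^{2\alpha}\eps^2)$. Together with \eqref{eq:avg} this proves
\begin{equation}\label{eq:off}
\|h-h_{P_0}\|_Y+\|h\|_{(S\cup Y)^c}=o(\eps).
\end{equation}

Divide each knot interval in $S$ into $\lceil1/\delta\rceil$ equal parts, and mark the endpoints of all parts. If $m=\infty$, obtain $P=P(\la)$ from $P_0$ by cutting at the marks. If $m<\infty$, cut at both ends of every bin that contains a mark. This adds $O(\nu/\delta)=o(F)$ cells.

On a cell that is a single bin, $\bar h=h_P$. Every other cell $c$ lies in $Y$, or in $(S\cup Y)^c$, or in one part of a knot interval $I\subset S$. Also $\|\bar h-h_P\|_c\le\|h-a\|_c$ for every constant $a$. By \eqref{eq:off}, cells of the first two kinds contribute $o(\eps^2)$ to $\|\bar h-h_P\|^2$. By (a), the cells of the third kind within a given $I$ contribute $O(\delta^2\|h\|_I^2+\delta^{2\alpha}\eps^2|I|)$.

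If $m<\infty$ and $I$ contains such a cell, then the bins have length at most $\delta|I|$. In that case (a) gives $\|h\|_I^2\lesssim\|\bar h\|_I^2+\eps^2|I|$, by the argument for \eqref{eq:avg} with bins in place of cells. For $m=\infty$ this bound is trivial. Summing over $I$ finishes the proof.
\end{proof}

The next lemma shows that hidden B-splines do not help to approximate $\la_0$, even if the error outside $E$ is ignored.

\begin{lemma}\label{lem:low}
For each fixed $\tau>0$, uniformly in $\la\in U$ and in intervals $I$,
\[
nQ_{E\cap I}(\la)+\tau V(I)\log n\ge\Phi_n(I,\tau)-o(F).
\]
\end{lemma}

\begin{proof}
Fix $R$ and a system of windows. Discard the $O(\nu/R^2)$ windows with more than $R^2$ knots. Also discard the windows meeting a cell of $P_0$ that lies in a long interval but not in $E$. By (a), such a cell lies in a subinterval of $G$ of length $\delta^2/\nu$ on which $\int h^2\gtrsim\eps\delta^2/\nu$. Since $\|h\|_G\lesssim\eps$, there are $O(\nu\eps/\delta^2)=o(\nu)$ windows of this kind.

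For a remaining window $W$ we have $|W\setminus E|=o(|W|)$. Let $k_W$ be the number of knots in the interior of $W$, and $i_W$ the number of hidden B-splines with support in that interior. We claim that, uniformly,
\begin{equation}\label{eq:win}
nQ_{E\cap W}(\la)+\tau(k_W-i_W)\log n\ge\Phi_n(W,\tau)-o(\log n).
\end{equation}

Suppose this fails along a sequence of windows. Rescale them to $[0,1]$. Then $E\cap W$ becomes a set $E_n$ with $|E_n|\to1$, and $\eps^{-1}(\la-p)$ becomes a spline $\sigma_n$. By \eqref{eq:scale} and the failure of \eqref{eq:win}, $\|\sigma_n-\varphi_W\|_{E_n}$ is bounded. Pass to a subsequence along which $k_W=k$ and $i_W=i$ are constant, $\varphi_W\to\varphi$ uniformly, $a_W\to a$, and all knots converge.

On compact intervals between the limiting knots, $\sigma_n$ is eventually a polynomial, and it is bounded because $|E_n|\to1$. Along a further subsequence these polynomials converge. Their limits form a piecewise polynomial $\sigma$ with
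\[
\|\sigma-\varphi\|\le\liminf\|\sigma_n-\varphi_W\|_{E_n}.
\]

Suppose that exactly $l<q$ knots $y_1,\dots,y_l$ tend to $y_0\in(0,1)$. The polynomials to the right and to the left of them differ by an element of the span of the functions $(y-y_1)^{q-1},\dots,(y-y_l)^{q-1}$. Successive divided differences form a basis of this span, and they converge to nonzero multiples of $(y-y_0)^{q-1},\dots,(y-y_0)^{q-l}$. So $\sigma$ has a knot of multiplicity at most $l$ at $y_0$. If $l\ge q$ knots tend to $y_0$, multiplicity $q$ suffices.

The $q+1$ knots of a hidden B-spline have a common limit. So a point that attracts $l$ knots accounts for at most $(l-q)_+$ hidden B-splines. Hence $k(\sigma)\le k-i$. The left side of \eqref{eq:win}, divided by $\log n$, therefore has lower limit at least $\psi_\tau(\varphi,a)$. By \eqref{eq:scale} this is a contradiction, and \eqref{eq:win} follows.

At least $k_W-i_W-q$ knots in the interior of $W$ are counted by $V$. Sum \eqref{eq:win} over the remaining windows contained in $I$. By \eqref{eq:add}, the discarded windows, the two incomplete windows and the joins cost $O(F/R)+o(F)$ in total. As $R$ is arbitrary, the lemma follows.
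\end{proof}

\begin{lemma}\label{lem:vol}
Uniformly in $i\le j\le C_0\nu$,
\[
\Pi(U,\ J=j,\ J_0=i)\le\exp\{-\kappa(j-i)\log n-i\log\nu+o(F)\}.
\]
\end{lemma}

\begin{proof}
Fix $J=j$ and the knots. If the coefficient vectors $\theta$ and $\theta'$ both give splines in $U$, these splines differ by $O(\eps)$ in $L^2(G)$, by Lemma \ref{lem:res}. For each of the $v=j-i$ B-splines that are not hidden, apply (b) on the longest interval in the support. Each interval is used at most $q$ times, so the sum of $(\theta_l-\theta_l')^2$ over these B-splines is $O(\nu\eps^2/\delta)$. The formula for the volume of a ball bounds the conditional probability of $U$ by
\[
\Big(\frac{C\nu\eps^2}{\delta v}\Big)^{v/2}\le\eps^v e^{C\nu/\delta}=\exp\{-\alpha v\log\nu+o(F)\}.
\]
The final bound is trivial for $v=0$. Multiply by $\Pi(J=j)=\exp\{-j\log\nu+O(\nu)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
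For $\la\in U$ put
\[
D(\la)=nQ_E(\la)+\kappa(J-J_0)\log n-\Phi_n .
\]
By Lemma \ref{lem:low}, $D\ge-o(F)$.

Let $P$ be $P_0$ or $P(\la)$. On $E$ we have $|h_P|\le\sqrt\eps$ and $\|h-h_P\|_E\le\|h-h_{P_0}\|_E=o(\eps)$. Moreover $\la_{0,P}/\la_0\to1$ uniformly. Since $\chi(u)\sim(u-1)^2/2$ as $u\to1$, and $\chi(u)\gtrsim(u-1)^2$ on bounded sets, there is a constant $c>0$ with
\[
nK(\la_P,\la_{0,P})\ge nQ_E(\la)+2cn\|h_P\|_{E^c}^2-o(F).
\]
Also $nQ_E(\la)\lesssim F$. Insert these bounds in Theorem \ref{thm:gen}, split the integral according to the $O(\nu^2)$ values of $(J,J_0)$, and apply Lemmas \ref{lem:mass} and \ref{lem:vol}. For $A\subset U$ and fixed $\eta\le1/2$ we obtain
\begin{equation}\label{eq:master}
\EE_{\la_0}\Pi(A\mid X^n)\le o(1)+\exp\Big\{C\eta F-\inf_A\big(D+J_0\log\nu+cn\|h_P\|_{E^c}^2\big)\Big\},
\end{equation}
provided that the number of partitions used on $A$ is $e^{o(F)}$. The constants $c$ and $C$ do not depend on $\eta$.

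First use $P=P_0$ and $A=U\cap\{J_0>\zeta\nu\}$, with $\zeta>0$ fixed. For small $\eta$ the bound tends to zero. Hence there is a sequence $\zeta_n\to0$ such that the posterior concentrates on $U'=U\cap\{J_0\le\zeta_n\nu\}$.

Now use $P=P(\la)$ on $U'$. This partition is determined by at most $q\zeta_n\nu$ intervals with endpoints on one of $O(\nu)$ grids, each of size $O(\nu^2)$. So $\log|\cP|\lesssim(\zeta_n\nu+1)\log n=o(F)$. Since $\eta$ is arbitrary, \eqref{eq:master} shows that the posterior concentrates on a subset $U''$ of $U'$ on which
\[
D=o(F),\qquad\|h_P\|_{E^c}=o(\eps).
\]
On $U''$ we have $\|h_P\|\lesssim\eps$. Lemma \ref{lem:res} then gives $\|\bar h\|\lesssim\eps$ and
\begin{equation}\label{eq:close}
\|\bar h-h1_E\|=o(\eps).
\end{equation}
By Lemma \ref{lem:low}, for each fixed $\tau>0$, uniformly in $I$ and in $\la\in U''$,
\begin{equation}\label{eq:tau}
\frac n2\int_I\frac{\bar h^2}{\la_0}+\tau J(I)\log n\ge\Phi_n(I,\tau)-o(F).
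\end{equation}
For $\tau=\kappa$ this is the lower bound in the theorem. The upper bound for $I=[0,1]$ follows from $D=o(F)$, $J_0=o(\nu)$ and \eqref{eq:close}. For general $I$, subtract from it the lower bounds for the two complementary intervals, and use \eqref{eq:add}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
The first claim follows from Theorem \ref{thm:main}, because $\Phi_n\lesssim F$ and $\rho(\la,\la_0)\lesssim\|\bar h\|$. For the second, put $b=\lceil2C_0\nu\rceil$ and
\[
\la_{0,n}(t)=(M_1+M_2)/2+c_0b^{-\alpha}\cos(2\pi bt).
\]
This function is in $\HH$ for a small constant $c_0>0$. A spline in $U$ is a single polynomial of degree less than $q$ on at least half of the $b$ periods of the cosine. Its $L^2$-distance to $\la_{0,n}$ is therefore at least a multiple of $b^{-\alpha}\gtrsim\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

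Let $e_k$ be the distance in $L^2[0,1]$ from $y^q/q!$ to the splines of order $q$ with at most $k$ inner knots, counted with multiplicity. The theorem of \citet{BaSm}, applied to this one function, states that
\begin{equation}\label{eq:BS}
k^{2q}e_k^2\to b_q\qquad\text{as }k\to\infty .
\end{equation}

Fix $I$, $\tau$ and $R$, and define $\varphi_W$ using the Taylor polynomial at the left end of $W$. Let $t$ be a Lebesgue point of $\la_0^{(q)}$, and let $W$ be the window containing $t$. By the integral form of the remainder, $\varphi_W(y)\to R^q\la_0^{(q)}(t)\,y^q/q!$ uniformly in $y$. So \eqref{eq:scale} and dominated convergence give
\[
\frac1F\sum_{W\subset I}\Phi_n(W,\tau)\to\int_I\min_{k\ge0}\Big\{\frac{\la_0^{(q)}(t)^2}{2\la_0(t)}R^{2q}e_k^2+\frac{\tau k}R\Big\}\,dt .
\]
By \eqref{eq:add}, the left side differs from $\Phi_n(I,\tau)/F$ by $O(1/R)+o(1)$. By \eqref{eq:BS}, and since every $e_k$ is positive, the integrand converges boundedly as $R\to\infty$ to
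\[
\inf_{u>0}\Big\{\frac{b_q\la_0^{(q)}(t)^2}{2\la_0(t)}u^{-2q}+\tau u\Big\}
=\frac{2q+1}{2q}\,\tau\Big(\frac\kappa\tau\Big)^{1/(2q+1)}\omega(t).
\]
Hence $\Phi_n(I,\tau)/F\to\Gamma(\tau)$, where $\Gamma(\tau)$ is the integral of the right side over $I$. Note that $\Gamma'(\kappa)=\int_I\omega$.

Take any sequence of splines in the sets $U''$, and put
\[
y_n=\frac1{2\eps^2}\int_I\frac{\bar h^2}{\la_0},\qquad z_n=\frac{J(I)}\nu .
\]
By the proof of Theorem \ref{thm:main}, $y_n+\kappa z_n\to\Gamma(\kappa)$. By \eqref{eq:tau}, $\liminf(y_n+\tau z_n)\ge\Gamma(\tau)$ for every $\tau>0$. Thus $\liminf(\tau-\kappa)z_n\ge\Gamma(\tau)-\Gamma(\kappa)$. Letting $\tau\to\kappa$ from both sides, we find
\[
z_n\to\int_I\omega,\qquad y_n\to\Gamma(\kappa)-\kappa\int_I\omega=\frac\kappa{2q}\int_I\omega .
\]
Monotone functions that converge pointwise to a continuous limit on $[0,1]$ converge uniformly. This proves the claim for \eqref{eq:knots}.

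The measures $\eps^{-2}\bar h^2\la_0^{-1}\,dt$ converge weakly to $(\kappa/q)\,\omega\,dt$. Multiplying by the continuous function $\la_0$ proves the claim for \eqref{eq:L2}.

Finally, $|\bar h|\le\sqrt\eps$ on $E$, and $\|\bar h\|_{E^c}=o(\eps)$ by \eqref{eq:close}. Therefore
\[
\rho^2(\la,\la_0)=\int\frac{\bar h^2}{(\sqrt{\bar\la}+\sqrt{\bar\la_0})^2}=\frac14\int\frac{\bar h^2}{\la_0}+o(\eps^2),
\]
which proves the claim for \eqref{eq:rho}. \qed

\subsection{Proof of Theorem \ref{thm:coarse}}\label{app:coarse}

Let $a$ be a large integer constant and $j=am+q$. As knots take the grid points nearest to $i/(am+1)$, for $1\le i\le am$. Choose $t_i$ in the support of $B_i$ and put $s_0=\sum_i\la_0(t_i)B_i$. Then $\|s_0-\la_0\|_\infty\lesssim a^{-\min(\alpha,1)}$.

Let $u_l$ be the sum of the B-splines supported in bin $l$. For large $a$ its average over that bin is at least $1/2$. So there are numbers $|c_l|\le2\|s_0-\la_0\|_\infty$ such that $s=s_0+\sum_lc_lu_l$ satisfies $\bar s=\bar\la_0$. For large $a$, the coefficients of $s$ lie in $[M_1+1/(2L),M_2-1/(2L)]$.

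Let $B$ consist of the splines with these knots and with coefficients within $n^{-1/2}$ of those of $s$. On $B$ we have $\|\bar\la-\bar\la_0\|_\infty\le n^{-1/2}$, so $nK(\bar\la,\bar\la_0)\lesssim1$. Moreover $-\log\Pi(B)\lesssim m\log n$.

Apply Theorem \ref{thm:gen} to the model $\la\mapsto\bar\la$, with the partition into bins, $x=m\log n$ and $\eta=1/2$. Since $K(\bar\la,\bar\la_0)\gtrsim\rho^2(\la,\la_0)$, the expected posterior probability in the theorem is at most $o(1)+\exp\{(C-cM^2)\,m\log n\}$. This tends to zero for large $M$. \qed

\end{document}
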